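# Minimax Learning under Odds Shifts with High-Dimensional Logistic Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying the odds of an acquisition environment by δ gives bounded importance weights, so it appears to be an easier learning target than switching environments completely. We show that this ordering reverses in high dimension, and we find the exact exponent. We assume standard Gaussian metadata of dimension $p=O(n)$, complete labels, an unrestricted image–label law, and logistic assignment with a coefficient vector of known norm $r$ and unknown direction. For each fixed $\delta\ne1$ and $p\asymp n$, the minimax excess Brier risk for choosing between two image-only classifiers is

$$\exp\Big\{-\Big(\frac{\pi}{r}+o(1)\Big)\sqrt{2\log n\,\coth(\theta)/\theta}\Big\},$$

where $1/\cosh\theta$ is the best attainable squared correlation with the true direction. This is slower than every power of $n$, whereas a complete switch has rate $n^{-1/2+o(1)}$. Under the odds shift, the rate $n^{-1/2+o(1)}$ is attainable exactly when $p\le(4\pi^2\mathcal I+o(1))n/\log n$, where $\mathcal I$ is the mean conditional variance of assignment. Precomputed record weights attain these rates for every fixed finite class. Among policies that are real-analytic functions of the propensity on $[0,1]$, only the affine ones admit a polynomial rate when $p\asymp n$.

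## 1 Introduction

A laboratory that wants to use one of its two staining protocols more often could send every specimen to it. It could instead multiply the odds of that protocol by a factor δ. The second plan, the incremental intervention of Kennedy (2019), looks safer for a statistician because it requires no assignment that history has not produced. However, it is defined through the historical assignment probabilities, and detailed metadata make those hard to estimate.

Anonymous (2027), which we call the source paper, learns an image-only classifier for this plan. Its excess-risk bound contains the squared propensity error $r_\pi^2$ and the product of $r_\pi$ with a conditional-risk error. Its experiments assign environments by a dense logistic model in 384 Gaussian covariates. With $r_\pi^2$ at its parametric order $p/n$, the bound is of order $n^{-1/2}$ only for $p=O(\sqrt n)$, and it does not vanish when $p\asymp n$. We ask what the best learner can do in such a design.

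Second-order remainders are generally unimprovable when only the accuracy of the nuisance fits is known (Balakrishnan et al., 2023), but that leaves room for a learner that uses the assignment model. The closest such work concerns average treatment effects. Wang & Shah (2020) allow arbitrary outcomes under a sparse logistic model, and Su et al. (2023) debias inverse weighting for $p$ up to about $n^{2/3}$. For $p\asymp n$, Celentano & Wainwright (2023) and Chen et al. (2024) use Gaussian covariates together with linear or generalized linear outcome models. Lower bounds for incremental effects have studied the size and direction of the tilt (Huang et al., 2026), and Koltchinskii (2022) treats smooth functionals for $p\le n^\alpha$ with $\alpha<1$. We know of no published minimax exponent for an incremental target with a dense propensity model and unrestricted outcomes.

Several of our ingredients are established ideas. Weights that undo Gaussian measurement error appear in Stefanski (1989) and McCaffrey et al. (2013). Rates between logarithmic and polynomial arise in deconvolution of analytic functions (Butucea & Tsybakov, 2008), and Hille (1940) related Hermite coefficients to strips of analyticity. Hiding an oscillation along an unknown direction follows Diakonikolas et al. (2017). Concentration of posterior overlaps is a theme of Barbier et al. (2019, 2022); we prove the version we need.

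We make three contributions. First, we prove a lower bound for all learners, including the leading constant in its exponent. Second, we attain it by minimizing a Brier objective with precomputed weights, without conditional-risk regression. Third, we characterize the analytic policies that can be learned at a polynomial rate when $p\asymp n$.

## 2 Policy target and assignment model

We observe $n$ independent copies of $(C,A,H,Y)$: metadata, a binary environment, an image, and a label with finitely many values. Write $\sigma(t)=1/(1+e^{-t})$ and $\ell=\log n$. Let $\phi$ be the density of $Z\sim N(0,1)$. The symbol $\pi$ without a subscript is the numerical constant.

**Assumption 1 (Acquisition).** $H=H^A$ and $A\perp(Y,H^0,H^1)\mid C$. All labels are observed, and the law of $(Y,H^0,H^1)$ given $C$ is unrestricted.

**Assumption 2 (Gaussian logistic assignment).** $C\sim N(0,I_p)$ and $\pi_0(c)=P(A=1\mid C=c)=\sigma(rv^Tc)$. The strength $r>0$ is fixed and known, and the unit vector $v$ is unknown.

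**Assumption 3 (Dimension).** $n/\ell^2\le p\le\bar\gamma n$ for a fixed $\bar\gamma$.

Assumption 2 is the source paper's experimental assignment model without its intercept and binary covariate. Corollary 1 removes the lower limit in Assumption 3.

A policy is a measurable map $q:[0,1]\to[0,1]$, which assigns environment 1 with probability $q(\pi_0(C))$. Let $L_f=\|f(H)-\mathbf Y\|_2^2$ be the Brier loss of a simplex-valued predictor, where $\mathbf Y$ is the one-hot label. The policy risk is

$$\mathcal R_q(f)=\mathbb E[w_A(v^TC)L_f],\qquad w_1(x)=\frac{q(\sigma(rx))}{\sigma(rx)},\quad w_0(x)=\frac{1-q(\sigma(rx))}{1-\sigma(rx)}.$$

For the odds shift $q_\delta(z)=\delta z/\{1+(\delta-1)z\}$,

$$w_1(x)=1+\frac{\delta-1}{1+\delta e^{rx}},\qquad w_0=w_1/\delta. \tag{1}$$

A small example carries the lower bounds. Let $H,Y\in\{0,1\}$, and put $D=1$ if $H=Y$ and $D=-1$ otherwise. For $t\in[-1,1]$, let $f_t$ give probability $(1+t)/2$ to the class $H$. Then

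$$\mathcal R_q(f_t)=\tfrac12(1+t^2)-t\Psi, \tag{2}$$

where $\Psi$ is the mean of $D$ under the policy. Choosing from $\mathcal F_2=\{f_{-1},f_1\}$ amounts to deciding whether the image cue will be right or reversed. Define $\mathcal M_n(q)$ as the infimum of those $\varepsilon$ for which some learner with values in $\mathcal F_2$ has excess risk at most $\varepsilon$ with probability at least $0.9$, under every law in the model. Excess risk is always relative to the best member of the class.

The rate depends on how well $v$ can be estimated. Put

$$U(\beta)=-\sum_{j=1}^n\log\sigma\{(2A_j-1)\beta^TC_j\},\qquad V(\beta)=U(\beta)+\frac{p\|\beta\|^2}{2r^2}.$$

Let $\Pi\propto e^{-V}$ be the posterior under the prior $N(0,r^2I_p/p)$, and let $b$ be its mean. Define

$$u_n=\mathbb E(v^Tb)/r,\qquad \mathcal I=\mathbb E\sigma'(rZ).$$

By rotation invariance, $u_n$ does not depend on $v$.

**Proposition 1.** *Under Assumptions 2 and 3, with $v$ uniform on the sphere:*

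1. *Both $v^Tb/r$ and $\|b\|^2/r^2$ equal $u_n+O_p(n^{-1/5})$.*
2. *Every unit-vector estimator based on $(C_j,A_j)_{j\le n}$ satisfies $v^T\hat v\le\sqrt{u_n}+O_p(n^{-1/5})$.*
3. *$\liminf u_n>0$ and $1-u_n\ge(1-o(1))\,p/(p+nr^2\mathcal I)$.*
4. *If $p=o(n)$, then $1-u_n\sim p/(nr^2\mathcal I)$.*

Thus $u_n$ is the best attainable squared correlation with $v$. Barbier et al. (2019) give a scalar variational formula for such overlaps, which our proofs do not use.

## 3 Minimax risk learning

### 3.1 Learning with deconvolved weights

Split the records into $S_1,S_2,S_3$, with $|S_2|=|S_3|=n_0=\lfloor n/\ell^{10}\rfloor$.

**Direction and correlation.** Let $\hat v$ be the normalized posterior mean computed on $S_1$. Estimate $\varrho=v^T\hat v$ by

$$\hat\varrho=\frac1{n_0r\mathcal I}\sum_{j\in S_2}(A_j-\tfrac12)\,\hat v^TC_j.$$

If $\hat\varrho\notin(0,1)$, return any predictor.

**Weighted criterion.** Given functions $h_0,h_1$, minimize

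$$\widehat{\mathcal J}(f)=\frac1{n_0}\sum_{i\in S_3}h_{A_i}(\hat v^TC_i)\,L_{f,i}. \tag{3}$$

Write $T_\varrho h(x)=\mathbb E\,h(\varrho x+\sqrt{1-\varrho^2}\,Z)$, and let $\|h\|$ be the norm in $L_2(\phi)$.

**Proposition 2.** *Under Assumptions 1–3, let $q$ be any policy and $\mathcal F$ a fixed finite class. Suppose $h_0,h_1$ depend on the data only through $\hat\varrho$. With probability tending to one, uniformly over the model,*

$$\max_{f\in\mathcal F}|\widehat{\mathcal J}(f)-\mathcal R_q(f)|\le\sum_{a=0}^1\Big\{\frac{\ell^8\|h_a\|}{\sqrt n}+2\int|T_{\hat\varrho}h_a-w_a|\,\phi\Big\}.$$

The remaining problem is one-dimensional. Bounded losses call for approximation of $w_a\phi$ in $L_1(dx)$, so we expand it in Hermite functions. Their scale is chosen to diagonalize the bivariate normal density with correlation $\hat\varrho^2$.

**Choice of weights.** For $\mu\ge1$, define

$$\chi_k(x)=\frac{\mathrm{He}_k(\sqrt{2\mu}\,x)}{\sqrt{k!}}\,e^{-\mu x^2/2},\qquad \psi_k=(\mu/\pi)^{1/4}\chi_k,$$

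where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. The $\psi_k$ form an orthonormal basis of $L_2(dx)$. The identity $\int e^{i\xi y}/\cosh(\pi\xi)\,d\xi=1/\cosh(y/2)$ turns (1) into

$$w_1(x)=1+\int e^{(i\nu-r/2)x}\omega(\nu)\,d\nu,\qquad \omega(\nu)=\frac{(\delta-1)\delta^{i\nu/r-1/2}}{2r\cosh(\pi\nu/r)}. \tag{4}$$

Set

$$\cosh\theta=\hat\varrho^{-2},\quad \mu=\coth\theta,\quad K=\ell/\theta,\quad s=\min(\theta,\ell^{-1/4}),\quad \nu_0=\sqrt{2(1-s)\mu K}.$$

Let $F$ be $\phi$ times the right side of (4), with the integral restricted to $|\nu|\le\nu_0$. With $c_k=\int F\psi_k\,dx$ and $\kappa=\sqrt{(1+e^{-2\theta})/(4\pi)}$, take

$$h_1=\kappa^{-1}\sum_{k\le K}c_ke^{\theta k}\,T_{\hat\varrho}\psi_k,\qquad h_0=h_1/\delta. \tag{5}$$

These weights may be negative. They use neither images nor labels and are fixed before training.

### 3.2 Exact excess-risk exponent

**Theorem 1.** *Under Assumptions 1–3, fix $\delta\in(0,\infty)$ with $\delta\ne1$. Let $\cosh\theta_n=1/u_n$ and*

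$$E_n=\min\left\{\frac12\log n,\ \ \frac\pi r\sqrt{\frac{2\log n\,\coth\theta_n}{\theta_n}}\right\}.$$

*For every $\eta>0$, the following hold for the policy $q_\delta$.*

*(i) For every fixed finite class, the minimizer of (3) with weights (5) has excess risk at most $e^{-(1-\eta)E_n}$ with probability tending to one, uniformly over the model.*

*(ii) For all large $n$, every learner with values in $\mathcal F_2$ has, under some law in the model, excess risk above $e^{-(1+\eta)E_n}$ with probability at least $1/3$. For learners with values in the convex hull $\{f_t:|t|\le1\}$, the same holds with the threshold squared.*

*Consequently, $\mathcal M_n(q_\delta)=e^{-(1+o(1))E_n}$.*

The exponent does not involve δ. The weight (1) has its nearest complex poles at distance $\pi/r$ from the real line, and δ only moves them horizontally. Appendices B and C prove the two parts.

**Corollary 1.** *Under Assumptions 1 and 2, fix $\delta\in(0,\infty)$ with $\delta\ne1$. If $p\asymp n$, then $\mathcal M_n(q_\delta)=\exp\{-\Theta(\sqrt{\log n})\}$. If $p=o(n)$, then*

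$$-\log\mathcal M_n(q_\delta)\sim\min\left\{\tfrac12\log n,\ \pi\sqrt{\mathcal I\,n\log n/p}\right\}.$$

*Hence, for $p=O(n)$, $\mathcal M_n(q_\delta)=n^{-1/2+o(1)}$ if and only if $\limsup p\log n/n\le4\pi^2\mathcal I$.*

In this model, the source paper's remainder of order $p/n$ can therefore be reduced exponentially, but no learner recovers a polynomial rate when $p\asymp n$. The source paper also asks how much Brier curvature helps. Part (ii) shows that on the segment $\{f_t\}$ it can at most double the exponent.

## 4 Comparison across policies

We now ask whether another description of the plan avoids the slow rate.

**Theorem 2.** *Under Assumptions 1 and 2 with $p\asymp n$, let $q:[0,1]\to[0,1]$ be real-analytic on the closed interval. If $q$ is affine, then $\mathcal M_n(q)=n^{-1/2+o(1)}$. Otherwise, $\limsup_n n^\zeta\mathcal M_n(q)=\infty$ for every $\zeta>0$.*

Affine policies include the complete switch $q\equiv1$. They also include $q(z)=z+c(1-z)$, which reroutes a fixed fraction of environment-0 specimens, as in the multiplicative shifts of Wen et al. (2023).

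A policy that preserves assignment support for every historical law must have $q(0)=0$ and $q(1)=1$. The identity is the only affine map with this property. Thus, among analytic policies that preserve support, only the status quo can be learned at a polynomial rate in this regime.

## 5 Discussion and Limitations

**Missing labels.** The upper bound uses only boundedness of the loss. Suppose labels are missing at random and the source paper's label models are fitted on a separate sample, with $\hat e\ge\epsilon$. Its pseudo-loss can then replace $L_f$. This adds its label-error term $4\max(\delta,\delta^{-1})r_er_\mu/\epsilon$ to Theorem 1(i).

The lower bounds hold in every larger model, including those with unknown $r$ or unknown covariance. The upper bounds use the known Gaussian design, known $r$, and a finite class. The source paper's guarantee needs none of these.

Our results identify leading exponents. They leave logarithmic factors open and do not cover $p/n\to\infty$. The fold sizes were chosen for the proofs, and we make no finite-sample performance claim.

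## A Posterior geometry

Throughout the appendices, constants may depend on $r,\delta,\bar\gamma$, and "with high probability" means with probability tending to one. The $n\times p$ design matrix $\mathbf C$ satisfies $\|\mathbf C\|_{\rm op}\lesssim\sqrt n$ with high probability and in mean square. Also $\|\nabla U\|\le\sqrt n\|\mathbf C\|_{\rm op}$.

We use a standard fact (Ledoux, 2001). Under a probability density with a $(p/r^2)$-strongly convex potential, every 1-Lipschitz function $G$ satisfies

$$\operatorname{Var}G\le r^2/p,\qquad \Pr(|G-\mathbb EG|>t)\le2e^{-pt^2/(2r^2)}. \tag{6}$$

If two such potentials differ by an $M$-Lipschitz function, then

$$\text{their means differ by at most }Mr^2/p. \tag{7}$$

Indeed, along the linear interpolation of the potentials, the derivative of the mean in any unit direction is a covariance, which (6) and Cauchy–Schwarz bound by $Mr^2/p$.

### A.1 Proof of Proposition 1

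**Change of prior.** Let $P$ be the joint law of $v$ and the assignment data, with $v$ uniform. Let $P_G$ be the corresponding law when the coefficient vector is $\beta=tv\sim N(0,r^2I_p/p)$.

For $|t-r|\le n^{-1/2}$, the one-record chi-squared divergence between strengths $r$ and $t$ is $O((t-r)^2)$, so the $n$-record divergence is bounded. This window has prior probability $\gtrsim1/\ell$. Cauchy–Schwarz gives, for every event $\mathcal A$,

$$P(\mathcal A)^2\lesssim\ell\,P_G(\mathcal A). \tag{8}$$

Let $\mathcal S=\{\beta:|\|\beta\|-r|\le n^{-1/3}\}$, and let $\hat v$ be any unit-vector estimator. Under $P_G$, each of the following fails with probability $O(n^{-1/5})$:

$$|rv^T\hat v-b^T\hat v|\le2n^{-1/3},\qquad \Pi(\mathcal S)\ge\tfrac12,\qquad \Pi[\Delta V]\le(1+n^{-1/4})\Big(\frac{p^2}{r^2}+np\mathcal I\Big). \tag{9}$$

To see this, note that given the data the true $\beta$ is a draw from $\Pi$. The first two claims then follow from (6), concentration of the prior norm, and Markov's inequality. For the third, $\Delta V=p^2/r^2+\sum_j\sigma'(\beta^TC_j)\|C_j\|^2$. At the true $\beta$, the sum differs from $np\mathcal I$ by $O(n\sqrt p)$ in $L_1$, and conditional expectation contracts $L_1$.

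By (8), all three statements hold with high probability under $P$. Taking $\hat v=b/\|b\|$ gives

$$\|b\|\le r+2n^{-1/3},\qquad \|b\|^2=rv^Tb+O(n^{-1/3}). \tag{10}$$

**Concentration of the overlap.** Fix $v$. For $0\le\lambda\le1$, put

$$Z_\lambda=\int e^{\lambda pv^T\beta-V(\beta)}d\beta,\qquad \Lambda(\lambda)=p^{-1}\log(Z_\lambda/Z_0).$$

Then $\Lambda'(0)=v^Tb$, and $0\le\Lambda''\le r^2$ by (6).

Delete record $j$, and let $\Pi'$ be the resulting tilted measure. By Jensen's inequality, $\log Z_\lambda$ changes by at most $\log2+\Pi'|\beta^TC_j|$. Since $C_j$ is independent of $\Pi'$, this change has second moment

$$\lesssim1+\mathbb E\,\Pi'\|\beta\|^2\lesssim1+n^2/p^2\lesssim\ell^4.$$

Here (6) bounds the spread of $\Pi'$, and (7) compares its mean with the prior mean.

The Efron–Stein inequality gives $\operatorname{Var}\Lambda(\lambda)\lesssim\ell^8/n$. Since $|v^Tb-\Lambda(\lambda)/\lambda|\le r^2\lambda/2$, the choice $\lambda=n^{-1/4}$ gives $v^Tb=ru_n+O_p(n^{-1/5})$. With (10), this proves part 1.

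**Bounds on the overlap.** Gaussian integration by parts gives

$$\mathbb E[(A-\tfrac12)C]=r\mathcal Iv. \tag{11}$$

The corresponding sample mean has mean squared error at most $p/(4n)$. Its correlation with $v$ therefore exceeds a positive constant with probability at least $1/2$. By (9), $v^T\hat v\le\|b\|/r+O(n^{-1/3})$ for any estimator. Part 1 now yields $\liminf u_n>0$ and part 2.

Integration by parts under $\Pi$ gives $\Pi[(\beta-b)^T\nabla V]=p$ and $\Pi\|\nabla V\|^2=\Pi[\Delta V]$. Hence

$$\Pi\|\beta-b\|^2\ge p^2/\Pi[\Delta V].$$

By (6) and $\Pi(\mathcal S)\ge1/2$, we have $\Pi\|\beta\|^2=r^2+O(n^{-1/3})$. The left side is thus $r^2(1-u_n)+O_p(n^{-1/5})$, and (9) proves part 3.

Now let $p=o(n)$. From the first $\lceil\sqrt{np}\rceil$ records, (11) gives a consistent estimator $\tilde\beta$ of norm $r$. Average

$$\tilde\beta+\mathcal I^{-1}\{A_j-\sigma(\tilde\beta^TC_j)\}C_j$$

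over the remaining records. By (11), the average is conditionally unbiased for $rv$. Its mean squared error is at most $(1+o(1))p/(n\mathcal I)$, because $\mathbb E[\{A-\sigma(\tilde\beta^TC)\}^2\|C\|^2]=p(\mathcal I+o(1))$.

For any $\eta>0$, Markov's inequality shows that, with probability bounded away from zero, its angle with $v$ is acute and has squared sine at most $(1+\eta)p/(nr^2\mathcal I)$. Parts 2 and 3 give part 4. □

It follows that $1-u_n\gtrsim\ell^{-2}$ and $1/\ell\lesssim\theta_n\lesssim1$.

### A.2 Two draws from the posterior

Let $\widetilde\Pi(dv)\propto e^{-U(rv)}dv$ be the posterior under the uniform prior on the sphere.

**Lemma 1.** *There is an event $\mathcal E$, determined by the assignment data and of probability tending to one, on which $\|\mathbf C\|_{\rm op}\lesssim\sqrt n$ and*

$$\widetilde\Pi^{\otimes2}\{|v^Tv'-u_n|>\ell^{-3}\}\le\exp(-n/\ell^9).$$

*Proof.* Let $\mathcal E$ require the operator-norm bound, $\Pi(\mathcal S)\ge1/2$, and $|\|b\|^2/r^2-u_n|\le\ell^{-4}$. For independent draws from $\Pi$, write

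$$\beta^T\beta'-\|b\|^2=(\beta-b)^T\beta'+b^T(\beta'-b).$$

Apply (6) to each term. The probability that both draws lie in $\mathcal S$ and their directions violate the stated overlap bound is at most $4\exp(-cp/\ell^6)$.

For $tv\in\mathcal S$, we have $|U(tv)-U(rv)|\lesssim n^{2/3}$. The law of the direction under $\Pi(\cdot\mid\mathcal S)$ is therefore within a factor $e^{O(n^{2/3})}$ of $\widetilde\Pi$. Since $p\ge n/\ell^2$, the claim follows. □

## B Upper bound

### B.1 Proof of Proposition 2

Deleting $2n_0$ records changes the potential by an $O(\sqrt{nn_0})$-Lipschitz function. By (7), it changes the posterior mean by $O(\sqrt{nn_0}/p)=O(\ell^{-3})$. Proposition 1 and (11) give

$$\varrho=\sqrt{u_n}+O_p(\ell^{-3}),\qquad \hat\varrho-\varrho=O_p(n_0^{-1/2}). \tag{12}$$

Write $\hat v=\varrho v+\sqrt{1-\varrho^2}\,\xi$. Orthogonal maps fixing $v$ preserve the law of the assignment data and leave $(\varrho,\hat\varrho)$ unchanged. Hence, given $(\varrho,\hat\varrho)$, the vector $\xi$ is uniform on the unit sphere of $v^\perp$.

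Fix $a$ and $f$. Put $h=h_a$ and $m(c)=\mathbb E[\mathbf 1(A=a)L_f\mid C=c]\in[0,2]$. The arm-$a$ error is the sum of four terms.

**Sampling.** Given $S_1,S_2$, the arm-$a$ part of (3) has mean $\mathbb E_C[h(\hat v^TC)m(C)]$ and variance at most $4\|h\|^2/n_0$.

**Error in the direction.** We claim that

$$\mathbb E_\xi\Big(\mathbb E_C[\{h(\hat v^TC)-T_\varrho h(v^TC)\}m(C)]\Big)^2\le\frac{4\sqrt3\,\|h\|^2}{p-1}. \tag{13}$$

Write $C=xv+z$ with $z\perp v$. In normalized Hermite polynomials $\mathsf H_j$, expand

$$h(\varrho x+\sqrt{1-\varrho^2}\,y)=\sum_{j\ge0}g_j(x)\mathsf H_j(y).$$

Then $g_0=T_\varrho h$ and $\sum_j\|g_j\|^2=\|h\|^2$. The Hermite expansion of $m$ in $z$ gives symmetric tensors $M_j(x)$ with

$$\mathbb E_z[m(xv+z)\mathsf H_j(\xi^Tz)]=\langle M_j(x),\xi^{\otimes j}\rangle,\qquad \sum_j\|M_j(x)\|^2\le4.$$

By Cauchy–Schwarz, the square in (13) is at most $\|h\|^2\sum_{j\ge1}\int\langle M_j(x),\xi^{\otimes j}\rangle^2\phi(x)\,dx$.

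The second-moment operator of $\xi^{\otimes j}$ has norm $1/(p-1)$ for $j=1$. For $j\ge2$, its Hilbert–Schmidt norm is $\{\mathbb E(\xi^T\xi')^{2j}\}^{1/2}\le\sqrt3/(p-1)$, where $\xi'$ is an independent copy. This proves (13).

**Error in the correlation.** The operator $T_\varrho$ has eigenvalue $\varrho^j$ on $\mathsf H_j$. By (12),

$$\|T_\varrho h-T_{\hat\varrho}h\|\le\frac{|\varrho-\hat\varrho|}{1-\max(\varrho,\hat\varrho)}\|h\|=O_p(\ell^7n^{-1/2})\|h\|.$$

**Approximation.** The last term, $\mathbb E_C[(T_{\hat\varrho}h-w_a)(v^TC)\,m(C)]$, is at most $2\int|T_{\hat\varrho}h-w_a|\phi$ in absolute value.

None of these bounds depends on $v$ or the image law. A union bound over $a$ and $f$ completes the proof. □

### B.2 Proof of Theorem 1(i)

By (12), $\theta/\theta_n\to1$ in probability. We may therefore assume $1/\ell\lesssim\theta\lesssim1$, so that $\mu$, $K$ and $\nu_0$ are $\ell^{O(1)}$.

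With $x_\pm=(x\pm x')/\sqrt2$, Mehler's formula states that for $0<z<1$,

$$\sum_kz^k\psi_k(x)\psi_k(x')=\sqrt{\frac{\mu}{\pi(1-z^2)}}\exp\Big\{-\frac\mu2\Big(\frac{1-z}{1+z}x_+^2+\frac{1+z}{1-z}x_-^2\Big)\Big\}. \tag{14}$$

Take $z=e^{-\theta}$ and $u=\hat\varrho^2$. Then $\mu\tanh(\theta/2)=1/(1+u)$ and $\mu\coth(\theta/2)=1/(1-u)$. So $\kappa$ times (14) is the standard bivariate normal density with correlation $u$, and $\phi\,T_u\psi_k=\kappa e^{-\theta k}\psi_k$.

Since $T_{\hat\varrho}$ is self-adjoint and $T_{\hat\varrho}^2=T_u$, the weights (5) satisfy

$$\phi\,T_{\hat\varrho}h_1=\sum_{k\le K}c_k\psi_k,\qquad \|h_1\|^2=\kappa^{-1}\sum_{k\le K}e^{\theta k}c_k^2. \tag{15}$$

We next bound $N^2=\sum_ke^{sk}c_k^2$. For real $d,\nu$, let $e_{d,\nu}(x)=e^{(d+i\nu)x}\phi(x)$, and put $\tau=(z-1)/(z+1)$. Integrating (14) against $e_{d,\nu}(x)\overline{e_{d,\nu}(x')}$ gives

$$\sum_kz^k\Big|\int e_{d,\nu}\psi_k\Big|^2=\frac{1-\tau}{2}\sqrt{\frac{\mu}{\pi(\mu-\tau)(1-\mu\tau)}}\exp\Big\{\frac{d^2}{1-\mu\tau}+\frac{\tau\nu^2}{\mu-\tau}\Big\}. \tag{16}$$

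The left side is a power series with nonnegative coefficients. Such a series is singular at its positive radius of convergence, so (16) extends to all $z\ge1$ with $\mu\tau<1$.

Take $z=e^s$. Since $s\le\min(\theta,1)$,

$$\mu\tau\le\coth(s)\tanh(s/2)\le\frac23,\qquad \frac{\tau}{\mu-\tau}\le\frac{s}{2\mu(1-s)}=\frac{sK}{\nu_0^2}.$$

Minkowski's inequality and $|\omega(\nu)|\lesssim e^{-\pi|\nu|/r}$ yield

$$N\lesssim1+\int_0^{\nu_0}\exp\Big(-\frac{\pi\nu}r+\frac{sK\nu^2}{2\nu_0^2}\Big)d\nu\le\ell^{O(1)}\max\{1,e^{sK/2-\pi\nu_0/r}\}.$$

The last step uses convexity of the exponent in $\nu$.

Because $e^{\theta K}=n$, (15) gives $\|h_1\|/\sqrt n\lesssim e^{-sK/2}N$. Also $\int x^2\psi_k^2=(k+\frac12)/\mu$, so $\int|\psi_k|\lesssim\sqrt{k+1}$. Therefore

$$\int|T_{\hat\varrho}h_1-w_1|\phi\le\int|F-w_1\phi|+\sum_{k>K}|c_k|\int|\psi_k|\lesssim e^{-\pi\nu_0/r}+\ell^{O(1)}e^{-sK/2}N.$$

Both terms in Proposition 2 are thus at most $\ell^{O(1)}\max\{e^{-sK/2},e^{-\pi\nu_0/r}\}$.

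If $s=\theta$, then $e^{-sK/2}=n^{-1/2}$. Otherwise $sK/\nu_0\gtrsim\ell^{1/4}$, since $\theta\mu\le1+\theta\lesssim1$, and the second entry of the maximum dominates. In both cases the bound is at most $e^{-(1-o(1))E_n}$, because $E_n\gtrsim\sqrt\ell$ absorbs powers of $\ell$. The excess risk of the minimizer is at most twice the uniform error. □

## C Lower bound

We use the generating function and the uniform bound of Indritz (1961):

$$\sum_k\chi_k(x)\frac{z^k}{\sqrt{k!}}=\exp\{\sqrt{2\mu}\,xz-z^2/2-\mu x^2/2\},\qquad |\chi_k(x)|\le1\ \ (x\in\mathbb R). \tag{17}$$

For $\epsilon>0$ and any policy, define

$$d_k=\int w_1(x)e^{-\epsilon x^2}\chi_k(x)\phi(x)\,dx,\qquad y_\pm(Q)=2\epsilon+\frac1{1\pm Q},\qquad c_\epsilon=\tfrac12e^{-r^2/(4\epsilon)}.$$

### C.1 An undetectable change in the image law

**Lemma 2.** *Under Assumptions 1–3, fix $\epsilon,\zeta>0$. Suppose $\mu\ge1$, $k\ge1$ and $B\in(0,1)$ satisfy $\sqrt k\,B^k\le n^{-1-\zeta}$ and*

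$$\left|\frac{\mu-y_\pm(Q)}{\mu+y_\pm(Q)}\right|\le B\quad\text{whenever }|Q-u_n|\le\ell^{-3}.$$

*Then there are two priors on the model, under which $\Psi=\pm c_\epsilon\ell^{-10}d_k$ respectively, whose sample laws have total variation distance $o(1)$. The $o(1)$ is uniform in $\mu,k,B$.*

*Proof.* Put $\alpha=\ell^{-10}$ and

$$G(x)=c_\epsilon e^{-\epsilon x^2}\chi_k(x),\qquad g(x)=G(x)/\sigma(rx).$$

Since $\sigma(rx)\ge e^{-r|x|}/2$, we have $|g|\le1$.

Draw $v$ uniformly. Given $C$, let $A$, a fair binary label $Y$, and signs $D^0,D^1$ be independent, with

$$\mathbb E(D^0\mid C)=0,\qquad \mathbb E(D^1\mid C)=\pm\alpha g(v^TC).$$

Set $H^a=Y$ if $D^a=1$ and $H^a=1-Y$ otherwise. Assumption 1 holds, and $\Psi=\pm\alpha\int w_1G\phi=\pm c_\epsilon\alpha d_k$ for every $v$.

Call the two sample laws $P_\pm$, and let $P_0$ be the law with $\alpha=0$. All three give the assignment data the same law. The labels are independent of $(C_j,A_j,D_j)_{j\le n}$ and can be ignored.

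**Revealing one sign at a time.** Work under either $P_+$ or $P_-$. Let $\mathcal H_i$ consist of $(C_j,A_j)_{j\ne i}$ and $(D_j)_{j<i}$, and let $\Pi_i$ be the posterior of $v$ given $\mathcal H_i$. Given $(\mathcal H_i,C_i,A_i)$, the sign $D_i$ has mean $\pm\alpha F_i$, where

$$F_i=A_i\frac{\Pi_i[G(v^TC_i)]}{\Pi_i[\sigma(rv^TC_i)]},\qquad |F_i|\le1.$$

A sign with mean $t$ has Kullback–Leibler divergence at most $t^2$ from a fair sign. The chain rule and Pinsker's inequality, applied conditionally on the assignment data, give

$$\mathrm{TV}(P_\pm,P_0)\le P(\mathcal E^c)+\Big\{\sum_i\mathbb E[\mathbf 1_{\mathcal E}F_i^2]\Big\}^{1/2}. \tag{18}$$

The measure $\Pi_i$ is obtained from $\widetilde\Pi$ by removing one logistic factor and inserting fewer than $n$ factors in $[1-\alpha,1+\alpha]$. On $\mathcal E$, its density relative to $\widetilde\Pi$ is therefore at most $\exp\{3n\alpha+O(\sqrt n)\}$. For large $n$, Lemma 1 shows that $\mathcal E$ is contained in

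$$\mathcal E_i=\big\{\Pi_i^{\otimes2}(|v^Tv'-u_n|>\ell^{-3})\le n^{-2}\big\}.$$

This event depends only on $\mathcal H_i$, which is independent of $C_i$.

By Jensen's inequality, the denominator of $F_i$ is at least $\frac12\exp(-r\Pi_i|v^TC_i|)$. The function $c\mapsto\Pi_i|v^Tc|$ is 1-Lipschitz with Gaussian mean below one. It exceeds $1+2\sqrt\ell$ with probability at most $n^{-2}$. Hence

$$\mathbb E(F_i^2\mid\mathcal H_i)\le n^{-2}+e^{O(\sqrt\ell)}\,\mathbb E_C\{\Pi_i[G(v^TC)]\}^2=n^{-2}+e^{O(\sqrt\ell)}\,\Pi_i^{\otimes2}[\Gamma(v^Tv')]. \tag{19}$$

Here $\Gamma(Q)=\mathbb E[G(X)G(X')]$ for standard normal variables with correlation $Q$.

**Bounding the correlation.** Rotate to $(X\pm X')/\sqrt2$ and $z_\pm=(z\pm z')/\sqrt2$. By (17), $\Gamma(Q)/(c_\epsilon^2k!)$ is the coefficient of $z^kz'^k$ in

$$\prod_\pm\{1+(\mu+2\epsilon)(1\pm Q)\}^{-1/2}\exp\Big\{\frac{z_\pm^2}2\cdot\frac{\mu-y_\pm(Q)}{\mu+y_\pm(Q)}\Big\}.$$

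If $|Q-u_n|\le\ell^{-3}$, this function has modulus at most $e^k$ on $|z|^2=|z'|^2=k/B$. Cauchy's estimate gives

$$|\Gamma(Q)|\le k!\,e^k(B/k)^k\le e\sqrt k\,B^k\le e\,n^{-1-\zeta}.$$

For all other $Q$, use $|\Gamma(Q)|\le1$. On $\mathcal E_i$, the right side of (19) is then $o(1/n)$, uniformly in $i$. Thus (18) tends to zero for both signs. □

### C.2 Proof of Theorem 1(ii)

Suppose two priors have opposite nonzero values of $\Psi$ and sample laws within total variation $1/3$. Then any learner returns $f_t$ with $t\Psi\le0$ with probability at least $1/3$ under some law. By (2), its excess risk is then $2|\Psi|$ in $\mathcal F_2$ and at least $\Psi^2/2$ in the convex hull.

First let $D^0,D^1$ have constant mean $\pm cn^{-1/2}$, for a small $c>0$. The two sample laws are within total variation $1/3$, and $\Psi=\pm cn^{-1/2}$. This proves the claim when $E_n=\ell/2$.

For the other term of $E_n$, put $\mu=\coth\theta_n$ and $K=\ell/\theta_n$.

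**Every high degree is undetectable.** At $\epsilon=0$ and $Q=u_n$, both $y_+/\mu$ and $\mu/y_-$ equal $\tanh(\theta_n/2)$. For small $\epsilon>0$ and $|Q-u_n|\le\ell^{-3}=o(1-u_n)$, they change by a factor $1+O(\epsilon)+o(1)$.

Since $\theta_n$ is bounded, we may take $B=\exp\{-(1-c_1\epsilon)\theta_n\}$ for a constant $c_1$ and all large $n$. Fix $\epsilon$ with $(1+\eta)(1-c_1\epsilon)>1$. Lemma 2 then applies, with a common $\zeta$, to every $k\ge(1+\eta)K$.

**Some high degree matters for the policy.** Put $K'=(1+2\eta)K$ and $\nu=\sqrt{2\mu K'}$. Both $\nu/\mu$ and $K/\nu$ are of order $\sqrt\ell$. Consider

$$J=\int w_1(x)\,e^{i\nu x-(\mu/2+\epsilon)x^2}\phi(x)\,dx.$$

Move the contour to $\operatorname{Im}x=2\pi/r$, where $w_1$ is bounded by periodicity. The contour crosses one pole, at $(i\pi-\log\delta)/r$, where $w_1$ has residue $(1-\delta)/r\ne0$. The pole contributes a term of modulus $e^{-\pi\nu/r+O(\mu)}$. The shifted integral is at most $e^{-2\pi\nu/r+O(\mu)}$ in modulus. Hence

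$$|J|=e^{-(1+o(1))\pi\nu/r}.$$

Setting $z=i\sqrt{K'}$ in (17) gives

$$J=\sum_ki^k\sqrt{\mathsf p_k}\,d_k,\qquad \mathsf p_k=e^{-K'}K'^k/k!.$$

The $d_k$ are uniformly bounded. By the Poisson lower-tail bound, the terms with $k<(1+\eta)K$ contribute at most $\ell^{O(1)}e^{-c_\eta K}=o(|J|)$. Since $\sum_k\sqrt{\mathsf p_k}\le\ell^{O(1)}$, some $k\ge(1+\eta)K$ satisfies

$$|d_k|\ge\exp\Big\{-(1+o(1))\sqrt{1+2\eta}\ \frac\pi r\sqrt{2\mu K}\Big\}.$$

Apply Lemma 2 with this $k$. The factor $c_\epsilon\ell^{-10}$ is absorbed by the $o(1)$, and $\sqrt{1+2\eta}<1+\eta$. This proves the claim. □

## D Dimension thresholds and analytic policies

**Proof of Corollary 1.** If $p\asymp n$, Proposition 1 keeps $\theta_n$ in a compact subset of $(0,\infty)$, so $E_n\asymp\sqrt\ell$.

If $n/\ell^2\le p=o(n)$, then

$$\theta_n^2\sim2(1-u_n)\sim\frac{2p}{nr^2\mathcal I},\qquad \coth\theta_n\sim\frac1{\theta_n}.$$

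Substitution in Theorem 1 gives the stated exponent.

For $p<n/\ell^2$, append independent Gaussian coordinates to reach dimension $\lceil n/\ell^2\rceil$. This gives the upper bound $n^{-1/2+o(1)}$. The constant-mean construction in Appendix C.2 gives the lower bound in every dimension. The threshold follows by comparing the two terms of the minimum along subsequences. □

**Proof of Theorem 2.** Suppose $q(z)=a_0(1-z)+a_1z$. Then

$$w_1=a_1+a_0e^{-rx},\qquad w_0=1-a_0+(1-a_1)e^{rx}.$$

The operator $T_{\hat\varrho}$ maps the function $\exp\{\pm ry/\hat\varrho-r^2(1-\hat\varrho^2)/(2\hat\varrho^2)\}$ of $y$ to $e^{\pm rx}$. These functions have bounded norm with high probability, by (12). Proposition 2 therefore applies with zero approximation error and gives $\mathcal M_n(q)\le n^{-1/2+o(1)}$. The constant-mean construction gives the reverse inequality.

Conversely, suppose $\mathcal M_n(q)\lesssim n^{-\zeta}$ for some $\zeta>0$. Use Lemma 2 with $\mu=\epsilon=1$. Since $u_n$ stays away from one, a constant $B<1$ is admissible. The lemma then applies to all $k\ge k_0\log n$, for a constant $k_0$, and gives $|d_k|\lesssim\ell^{10}\mathcal M_n(q)$. Taking $n=\lfloor e^{k/k_0}\rfloor$ shows that $d_k$ decays exponentially in $k$.

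Up to a constant, the $d_k$ are the coefficients of $w_1e^{-x^2}\phi\in L_2(dx)$ in the basis $\psi_k$. Cauchy's estimate in (17), on $|z|=\sqrt k$, gives

$$|\chi_k(x)|\lesssim k^{1/4}\exp\{\sqrt{2k}\,|x|+|x|^2/2\}\qquad(x\in\mathbb C,\ k\ge1).$$

The Hermite series therefore converges locally uniformly on $\mathbb C$, and $w_1$ extends to an entire function.

Because $q$ is analytic at $0$, on a left half-plane $w_1(x)$ is a meromorphic function of $z=e^{rx}$ with at most a simple pole at $z=0$. It is thus periodic with period $2\pi i/r$ there, and hence everywhere. So $w_1(x)=W(e^{rx})$, with $W$ holomorphic on $\mathbb C\setminus\{0\}$.

Because $q$ is analytic at $1$, the function $W$ is bounded near infinity. Its Laurent series is therefore $W(z)=a_1+a_0/z$. Multiplying by $\sigma(rx)$ gives $q(z)=a_1z+a_0(1-z)$, so $q$ is affine. □
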